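# Recovering Integral Probability Boundaries on Infinite Spaces: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral probability boundary (IPB) is a curve, and the corresponding integral probability metric (IPM) is one number read off that curve. We ask whether the curve can be recovered once the IPM is known for batches of $n$ independent samples. For bounded functions on infinite sample spaces, the answer depends on a *lattice exponent*, which measures how well lattices approximate the log-likelihood ratio. Among pairs of distributions with exponent zero and finite Rényi divergences, the IPMs at any infinite set of batch sizes determine the IPB, up to exchanging the two distributions. This class includes the Gaussian, Laplace, and subsampled Gaussian mechanisms. Both assumptions are sharp. In particular, under any positive bound on the exponent, we construct a continuum of different IPBs whose IPMs agree exactly at every batch size, with likelihood ratios uniformly as close to one as we like.

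## 1 Introduction

Two distributions $P$ and $Q$ can be compared through the expectations they assign to functions in $\mathcal F_1\triangleq\{f:\mathcal X\to[0,1]\}$. The IPM over this family is the total variation (TV) distance. Kulynych and Asoodeh (2026) propose reporting instead the *tight IPB*
$$g(\alpha)\triangleq\sup\{\mathbb E_P[f]\mid f\in\mathcal F_1,\ \mathbb E_Q[f]\le\alpha\},$$
along with its *adjoint* $\check g$, in which $P$ and $Q$ trade places. These curves determine the IPM (their Proposition 2.2), and they say much more than the IPM about rare events.

One number cannot determine a curve. The same IPM, however, can be evaluated on batches of any size, which gives the *IPM sequence*
$$T_n\triangleq D_{\mathsf{TV}}(P^{\otimes n},Q^{\otimes n}),\qquad n=1,2,\dots$$
Rare events eventually appear in large batches, so this sequence might retain what a single IPM discards. **Does the IPM sequence determine the IPB?**

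As TV is symmetric, we can at best recover the two adjoint curves without their order.

**Definition 1.1.** A *pair* $(P,Q)$ consists of two distinct, mutually absolutely continuous distributions. Two pairs, possibly on different spaces, are *equivalent* if they have the same set $\{g,\check g\}$.

Our contributions are as follows.

1. We prove that the answer is yes within a broad class of *regular* pairs. More strongly, if two regular pairs are not equivalent, then one has a strictly larger IPM at all large batch sizes (Theorem 4.1).
2. We prove that the answer is no in general, even for bounded likelihood ratios on a countable alphabet. Regularity requires a lattice exponent of zero, and recovery fails under every positive bound on this exponent (Theorem 4.3).
3. We show that finiteness of the Rényi divergences up to a fixed order does not suffice either (Proposition 3.1). We also deduce approximate recovery from finitely many inexact IPMs (Corollary 5.1).

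Proofs not given in the main text are in Appendix A.

## 2 Properties of the IPM Sequence

**The Hellinger transform.** Let $X\triangleq\log(dP/dQ)$, and let
$$M(s)\triangleq\mathbb E_Q[e^{sX}],\qquad 0\le\operatorname{Re}s\le1.$$
By the Neyman–Pearson lemma, the law of $X$ under $Q$ determines $g$. Conversely, the slope of $g$ at a uniformly random point has the law of $e^X$. Thus $g$, the law of $X$, and $M$ carry the same information. Swapping $P$ and $Q$ replaces $M(s)$ by $M(1-s)$. We mark the quantities of a second pair with a tilde.

For $0<c<1$, residues give $\min\{1,e^x\}=\frac1{2\pi i}\int_{c+i\mathbb R}\frac{e^{sx}}{s(1-s)}\,ds$. Averaging over a sum of $n$ independent copies of $X$, we obtain
$$1-T_n=\frac1{2\pi i}\int_{c+i\mathbb R}\frac{M(s)^n}{s(1-s)}\,ds.\tag{1}$$

**Regular pairs.** The function $\chi(t)\triangleq|M(\frac12+it)|/M(\frac12)$ is at most one. It equals one at some $t\neq0$ exactly when $X$ lives on a shifted lattice.

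**Definition 2.1.** The *lattice exponent* of a pair is
$$\omega\triangleq\limsup_{t\to\infty}\frac{-\log(1-\chi(t))}{\log t}\in[0,\infty].$$
A pair is *regular* if $\omega=0$ and $M$ extends to a meromorphic function on $\mathbb C$ that is not rational.

The second condition holds whenever all Rényi divergences of finite order are finite in both directions. Indeed, $M$ is then entire, non-constant, and bounded on vertical lines. The first condition holds whenever the law of $X$ has a non-zero absolutely continuous part, by the Riemann–Lebesgue lemma.

Generic pairs on an infinite alphabet also have $\omega=0$. Suppose that $X$ has atoms $x_0,\dots,x_d$ with $d\ge2$, and put $\theta_i=(x_i-x_0)/(x_1-x_0)$. By the Borel–Cantelli lemma, almost every $(\theta_2,\dots,\theta_d)$ satisfies $\max_i\operatorname{dist}(q\theta_i,\mathbb Z)\ge cq^{-2/(d-1)}$ for some $c>0$ and all integers $q\ge1$. Each $t(x_i-x_0)/2\pi$ lies within $O(\sqrt{1-\chi(t)})$ of an integer, so $\omega\le4/(d-1)$. With infinitely many generic atoms, we can let $d\to\infty$.

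**IPMs recover a width.** On $[0,1]$, the function $M$ is strictly convex, with $M(0)=M(1)=1$. Let $m_*=M(s_*)$ be its minimum. Each $m\in(m_*,1)$ has two preimages $s_-(m)<s_+(m)$ in $(0,1)$. With $y(s)\triangleq s/(1-s)$, define the *width*
$$W(m)\triangleq\log y(s_+(m))-\log y(s_-(m)).$$
Let $s(u)$ be the increasing analytic solution of $M(s(u))=m_*e^{u^2/2}$ near $u=0$, and expand $\log y(s(u))=\sum_j\ell_ju^j$. For small $u>0$,
$$W(m_*e^{u^2/2})=2\sum_{j\ge0}\ell_{2j+1}u^{2j+1}.\tag{2}$$

**Proposition 2.2 (IPMs to width).** *If $\omega=0$, then for every $J\ge1$, as $n\to\infty$,*
$$1-T_n=\frac{m_*^n}{\sqrt{2\pi n}}\Bigg(\sum_{j=0}^{J-1}(-1)^j(2j+1)!!\,\ell_{2j+1}\,n^{-j}+O(n^{-J})\Bigg),\qquad \ell_1>0.$$

This is a classical saddle-point expansion, under a weaker hypothesis than the usual Cramér condition. The even coefficients $\ell_{2j}$ do not appear at any order. The difficulty in recovering the IPB is to show that this missing half is nevertheless determined.

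## 3 Toy Example: Equal IPMs and Different Extremes

The missing half can matter. For $u,v>0$ and $0<\eta\le1$, let $Q$ have mass $1-\eta$ at zero and otherwise have the density
$$\frac{\eta}{u+v+1}\Big(u(u+1)e^{-(u+1)x}\,\mathbb 1[x>0]+v(v+1)e^{vx}\,\mathbb 1[x<0]\Big).$$
Let $dP=e^x\,dQ$. This pair has $\omega=0$, and
$$M(s)=1-\frac{\eta\,s(1-s)}{(u+1-s)(v+s)}.$$
In (1), take $c=\frac12$ and substitute $z=\frac u{u+1}y(s)$. With $R\triangleq(1+1/u)(1+1/v)$, we get
$$1-T_n=\frac1{2\pi i}\oint_{|z|=u/(u+1)}\Big(1-\frac{\eta}{uv}\cdot\frac{z}{(1+z)(1+Rz)}\Big)^n\frac{dz}z.$$
The radius lies in $(1/R,1)$, and all radii in that interval give the same integral. Hence the IPM sequence depends on the three parameters only through $R$ and $\eta/(uv)$.

For example, $(u,v,\eta)=(1,1,\frac23)$ and $(\frac12,3,1)$ have the same $T_n$ for all $n$. For $\alpha\le\frac19$, their IPBs are
$$g(\alpha)=\tfrac49(9\alpha/2)^{1/2}\qquad\text{and}\qquad\tilde g(\alpha)=\tfrac13(9\alpha)^{1/3}.$$
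Their ratio is unbounded as $\alpha\to0$.

More generally, start from $u=v$ and $\eta=\frac12$, and vary the parameters while fixing the two invariants. The poles of $M$ move, so the pairs obtained are not equivalent to the initial one. The Rényi divergences are finite at all orders below $1+\min\{u,v\}$. Taking $u$ large proves the following.

**Proposition 3.1.** *For every finite $\lambda$, there are inequivalent pairs that have $\omega=0$, finite Rényi divergences in both directions up to order $\lambda$, and identical IPM sequences.*

## 4 A Threshold for Recovering IPBs

**Recovery at exponent zero.** Our first main result says that large-batch IPMs put the equivalence classes of regular pairs in a strict total order.

**Theorem 4.1.** *For any two regular pairs, exactly one of the following holds:*

1. *The pairs are equivalent, and hence $T_n=\tilde T_n$ for all $n$.*
2. *$T_n>\tilde T_n$ for all sufficiently large $n$.*
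3. *$T_n<\tilde T_n$ for all sufficiently large $n$.*

*In particular, if $T_n=\tilde T_n$ for infinitely many $n$, then the two pairs have the same adjoint IPBs.*

The main step shows that, for meromorphic transforms, the substitution in Section 3 is the only way to preserve the width.

**Proposition 4.2 (Width to transform).** *Suppose that $M$ and $\tilde M$ extend meromorphically to $\mathbb C$, that $m_*=\tilde m_*$, and that $W=\tilde W$. Then, after possibly swapping $\tilde P$ and $\tilde Q$, we have $M=\tilde M\circ\psi$ for a Möbius transformation $\psi$ that fixes $0$ and $1$.*

To prove it, we continue the identity $W=\tilde W$ along loops in the complex plane. The singularity of the continued width at $m=1$ reveals whether a loop fixes one of the branches $s_\pm$. This forces $\tilde M^{-1}\circ M$ to be single-valued.

**Failure above exponent zero.** Bounded log-likelihood ratios make $M$ entire, which rules out the toy example. One might expect them to guarantee recovery. Our second main result shows that they do not.

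**Theorem 4.3.** *For all $\varepsilon>0$ and $\omega_0>0$, there is a continuum of pairwise inequivalent pairs on one countable alphabet such that:*

1. *Every pair satisfies $e^{-\varepsilon}\le dP/dQ\le e^{\varepsilon}$ and $\omega\le\omega_0$.*
2. *All the pairs have the same $T_n$, for every $n\ge1$.*

We place $X$ on a tower of increasingly fine lattices with a common irrational offset. Sums of different lengths then occupy different cosets, so a small change on the next lattice can adjust one $T_n$ nearly independently of the others. A Newton-type iteration uses these adjustments to cancel, at every batch size, the effect of an initial change to the IPB.

## 5 Applications

**Differential privacy.** Let $P$ and $Q$ be the output distributions of a mechanism on two neighbouring datasets. Then $1-g$ is their trade-off function (Dong et al., 2022), and $T_n$ is the optimal membership-inference advantage after $n$ independent runs.

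The standard pairs for the Gaussian, Laplace, and Poisson-subsampled Gaussian mechanisms are regular, as are their finite products. Within the regular class, the advantages under self-composition therefore identify the whole trade-off function up to direction, including its behavior at small false-positive rates. By Theorem 4.3, the same statement is false within the class of pure $\varepsilon$-differentially private pairs, for every $\varepsilon>0$.

**Alignment.** Best-of-$N$ sampling without ties has likelihood ratio $NU^{N-1}$, where $U$ is uniform on $[0,1]$ (Kulynych and Asoodeh, 2026, Section 5.1). Hence $M(s)=N^s/(1+(N-1)s)$. For $N\ge2$, this pair is regular even though some of its Rényi divergences are infinite. Any regular pair that matches its IPM at infinitely many batch sizes has $1-(1-\alpha)^N$ as one of its two IPBs.

**Finitely many inexact IPMs.** Theorem 4.1 has a robust consequence that also applies to finely discretized distributions.

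**Corollary 5.1.** *For all $B,C,\varepsilon>0$, there are $N$ and $\eta>0$ with the following property. Suppose that two pairs each satisfy $|X|\le B$ and $Q(X\in I)\le C|I|+\eta$ for all intervals $I$. If $|T_n-\tilde T_n|\le\eta$ for all $n\le N$, then $\sup_\alpha|g(\alpha)-\tilde g(\alpha)|\le\varepsilon$, after possibly swapping $\tilde P$ and $\tilde Q$.*

## 6 Related Work

The Bayes errors of a binary experiment at *all priors* determine its ROC curve (Blackwell, 1953; see Reid and Williamson, 2011). We fix the uniform prior and vary the sample size. In that setting, Chernoff (1952) identified the exponential rate $m_*$, and Bahadur and Ranga Rao (1960) and Efron and Truax (1968) developed finer expansions. Moscarini and Smith (2002) use the rate to rank generic experiments in large samples. For the uniform prior, Theorem 4.1 resolves every tie in that ranking among regular pairs. Lin et al. (2018) study the opposite direction to ours, and bound the TV distance between products from the shape of the ROC region.

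The closest uniqueness theorem is due to Kwaśnicki (2020), who proved a conjecture of Chaumont and Doney (2020): a random walk $S_n$ that can step upward is determined by the laws of $\max\{S_n,0\}$ for all $n$. That theorem needs no regularity, but it uses a whole distribution at each time. We use the single number $T_n=\mathbb E_Q(e^{S_n}-1)_+$, along any infinite set of times. Theorem 4.3 shows that this reduction is impossible without a regularity assumption.

Several of our tools come from other areas. Monodromy of inverse branches is central to moment problems for polynomials and rational functions (Christopher and Mardešić, 2008; Pakovich, 2009), whereas our functions are transcendental. The loss of the even coefficients parallels the fact that oscillation periods determine only the width of a potential well (Landau and Lifshitz, 1976, §12). The cancellation in Theorem 4.3 was suggested by the vanishing series of Wolff (1921). Its proof follows the iteration pattern of Moser (1966) and uses the smoothing device of Mineka (1973).

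## 7 Concluding Remarks

Batching restores all the information that an IPM discards, up to direction, provided that the log-likelihood ratio has light tails and stays far enough from lattices. Neither proviso can be relaxed to a fixed polynomial rate.

**Identification and estimation.** Our results concern what the IPM sequence determines. The constants in Corollary 5.1 come from compactness, and we do not obtain an efficient estimator. We also give no numerical lower bound on the distance between the IPBs in Theorem 4.3.

**Scope.** Theorem 4.1 assumes that both pairs are regular, and the threshold is sharp as a statement about classes of pairs. We do not claim that every individual pair with $\omega>0$ is ambiguous. In particular, finite alphabets have $\omega>0$ by Dirichlet's approximation theorem, while our counterexamples use infinitely many letters.

## References

- R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.
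- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- L. Chaumont and R. Doney. On distributions determined by their upward, space–time Wiener–Hopf factor. *J. Theoret. Probab.*, 2020.
- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.
- C. Christopher and P. Mardešić. Monodromy and tangential center problems. arXiv:0803.2110, 2008.
- J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- B. Efron and D. Truax. Large deviations theory in exponential families. *Ann. Math. Statist.*, 1968.
- B. Kulynych and S. Asoodeh. Integral probability boundaries. arXiv:2610.38036, 2026.
- M. Kwaśnicki. Random walks are determined by their trace on the positive half-line. *Ann. H. Lebesgue*, 2020.
- L. D. Landau and E. M. Lifshitz. *Mechanics*, 3rd edition, 1976.
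- Z. Lin, A. Khetan, G. Fanti, and S. Oh. PacGAN: The power of two samples in generative adversarial networks. *NeurIPS*, 2018.
- J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1973.
- G. Moscarini and L. Smith. The law of large demand for information. *Econometrica*, 2002.
- J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa*, 1966.
- R. Nevanlinna. *Analytic Functions*, 1970.
- F. Pakovich. On rational functions orthogonal to all powers of a given rational function on a curve. arXiv:0910.2105, 2009.
- M. D. Reid and R. C. Williamson. Information, divergence and risk for binary experiments. *JMLR*, 2011.
- W. Rudin. *Real and Complex Analysis*, 3rd edition, 1987.
- J. Wolff. Sur les séries $\sum A_k/(z-\alpha_k)$. *C. R. Acad. Sci. Paris*, 1921.

## A Omitted Proofs

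### A.1 Proofs for Section 2

*Proof of Proposition 2.2.* We first transfer the hypothesis to the line $\operatorname{Re}s=s_*$. For $c\in(0,1)$,
$$d_c(t)\triangleq M(c)-|M(c+it)|=\min_{\vartheta\in\mathbb R}\mathbb E_Q\big[(1-\cos(tX-\vartheta))e^{cX}\big].$$
Write $\frac12=\kappa s_*+(1-\kappa)b$ with $b\in\{0,1\}$ and $\kappa\in(0,1]$. Hölder's inequality, applied at the minimizing $\vartheta$ for $s_*$, gives $d_{1/2}(t)\le2\,d_{s_*}(t)^\kappa$.

If $\chi(t)=1$, then $\chi=1$ at all integer multiples of $t$. So $\omega=0$ implies $d_{1/2}(t)>0$ for all $t\ne0$. It follows that for every $t_0>0$ there is $c_0>0$ with
$$d_{s_*}(t)\ge c_0|t|^{-1/(2J+2)}\qquad\text{for }|t|\ge t_0.$$

Now take $c=s_*$ in (1) and divide by $m_*^n$. The range $t_0\le|t|\le n^{J+1}$ contributes $O(e^{-c_0\sqrt n})$. The range $|t|>n^{J+1}$ contributes $O(n^{-J-1})$, because $|s(1-s)|\ge t^2$.

In the coordinate $u$, the remaining segment is an arc tangent to the imaginary axis at zero. For small $t_0$, its endpoints can be joined horizontally to that axis within $\{\operatorname{Re}u^2<0\}$. By Cauchy's theorem, its contribution is, up to an exponentially small error,
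$$\frac1{2\pi}\int_{-v_0}^{v_0}e^{-nv^2/2}\sum_{j\ge1}j\,\ell_j\,(iv)^{j-1}\,dv$$
for some $v_0>0$. Odd powers of $v$ integrate to zero. Taylor's theorem and the identity $\int_{\mathbb R}v^{2j}e^{-nv^2/2}dv=\sqrt{2\pi/n}\,(2j-1)!!\,n^{-j}$ give the expansion. Finally, $\ell_1>0$ because $s'(0)>0$. ∎

### A.2 Analysis of Regular Pairs

For a non-constant meromorphic function $F$ on $\mathbb C$, a *branch* at $m\in\mathbb C$ is a holomorphic germ $\phi$ at $m$ with $F\circ\phi=\mathrm{id}$. A point is *ordinary* if it is neither a pole nor a critical point of $F$. We use two classical theorems.

- **Gross's star theorem** (Nevanlinna, 1970, Chapter XI). A branch at $m$ continues analytically along the entire ray from $m$ in almost every direction.
- **Radó's theorem** (Rudin, 1987, Chapter 12). A continuous function on a plane domain that is holomorphic wherever it is non-zero is holomorphic throughout the domain.

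We now prove Proposition 4.2. Strict convexity gives $M'(0)<0<M'(1)$, and likewise for $\tilde M$. So $s_\pm$ and $\tilde s_\pm$ extend holomorphically to a small disc $V$ centered at $1$, with $s_-(1)=\tilde s_-(1)=0$ and $s_+(1)=\tilde s_+(1)=1$. On $V$, equality of the widths reads
$$\frac{y(s_-)}{y(s_+)}=\frac{y(\tilde s_-)}{y(\tilde s_+)}.\tag{3}$$

**A monodromy group.** The singular values of $M$ can be dense, so the group needs some care. Call a segment *good* if every branch of $M$ or $\tilde M$ at either endpoint continues along it. Continuation along a good segment is a bijection between the sets of branches at its endpoints.

Almost every segment is good. To see this, consider the set of $(s,m')$ such that $s$ is ordinary and the branch through $s$ fails to continue along $[M(s),m']$. This set is relatively closed, and each of its sections at fixed $s$ is null by Gross's theorem. Hence it is null. So is its image under the locally biholomorphic map $(s,m')\mapsto(M(s),m')$. The same argument applies to the other endpoint and to $\tilde M$.

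Fix $m_0\in V\setminus\{1\}$ such that $[m_0,m]$ is good for almost every $m$. Closed polygons at $m_0$ with good edges induce a group $G$ of simultaneous permutations of the branches of $M$ and of $\tilde M$ at $m_0$. Such polygons approximate every loop at $m_0$ uniformly. Therefore:

$(*)$ If finitely many branches continue along a loop at $m_0$, then some element of $G$ acts on them as that loop does.

In particular, consider a loop that runs along the real axis toward $m_*$, circles it, and returns. It gives an element $\iota\in G$ that exchanges $s_-$ with $s_+$, and $\tilde s_-$ with $\tilde s_+$.

**The singularity at $m=1$.** Choose an infinite polygon with good edges that starts at $m_0$, stays in $V\setminus\{1\}$, and tends to $1$. Continue a branch $\phi$ of $M$ along it. Its cluster set on the Riemann sphere is connected and lies in the countable set $M^{-1}(1)\cup\{\infty\}$. So $\phi$ has a limit.

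As $M$ is injective near $0$ and near $1$, the limit is $0$ exactly when $\phi=s_-$, and it is $1$ exactly when $\phi=s_+$. At all other points of the sphere, $y$ is finite and non-zero. Along the polygon, we thus have
$$\frac{\log|y(\phi(m))|}{\log|m-1|}\longrightarrow\mathbb 1[\phi=s_-]-\mathbb 1[\phi=s_+].$$
The same holds for $\tilde M$. Continuing (3) first by $\gamma\in G$ and then along the polygon, we find that the integer
$$\mathbb 1[\gamma s_-=s_-]+\mathbb 1[\gamma s_+=s_+]-\mathbb 1[\gamma s_-=s_+]-\mathbb 1[\gamma s_+=s_-]\tag{4}$$
is the same for both pairs.

**Matching the stabilizers.** Let $H_\pm$ and $\tilde H_\pm$ be the stabilizers in $G$ of $s_\pm$ and $\tilde s_\pm$. As $\gamma$ is a permutation, (4) is positive exactly when $\gamma\in H_-\cup H_+$. Hence
$$H_-\cup H_+=\tilde H_-\cup\tilde H_+.$$
A subgroup contained in the union of two subgroups is contained in one of them. Swapping $\tilde P$ and $\tilde Q$ preserves the width and exchanges $\tilde H_-$ with $\tilde H_+$. We may therefore assume that $H_-\subseteq\tilde H_-$.

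In turn, $\tilde H_-$ lies in $H_-$ or in $H_+$. In the second case $H_-\subseteq H_+$, and conjugation by $\iota$ gives $H_+\subseteq H_-$. In both cases,
$$H_-=\tilde H_-.\tag{5}$$

**Constructing $\psi$.** The analytic curve $\{(s,z)\in\mathbb C^2\mid M(s)=\tilde M(z)\}$, with values taken in the sphere, is smooth at $(0,0)$. Let $\Sigma$ be its irreducible component through that point. Let $\Sigma^\circ$ consist of the points of $\Sigma$ at which both coordinates are ordinary. The complement of $\Sigma^\circ$ in $\Sigma$ is discrete, so $\Sigma^\circ$ is a connected Riemann surface. Each of $s$, $z$, and $m=M(s)$ is a local coordinate on it.

Suppose that two distinct points of $\Sigma^\circ$ share their first coordinate $s$. After moving $s$ slightly, we may assume that $[m_0,M(s)]$ is good. Continuation back to $m_0$ gives two pairs of branches $(\phi,\tilde\phi_1)$ and $(\phi,\tilde\phi_2)$ on $\Sigma^\circ$, with $\tilde\phi_1\ne\tilde\phi_2$. By connectedness and $(*)$, there are $\gamma_1,\gamma_2\in G$ with $\gamma_i(s_-,\tilde s_-)=(\phi,\tilde\phi_i)$. Then $\gamma_1^{-1}\gamma_2\in H_-\setminus\tilde H_-$, which contradicts (5). So the first projection is injective on $\Sigma^\circ$. By symmetry, so is the second.

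On the normalization of $\Sigma$, both projections are holomorphic and injective off a discrete set. By the open mapping theorem, they are injective everywhere. Thus $\Sigma$ is the graph of an injective holomorphic function $\psi$ on a domain $U\subseteq\mathbb C$, with $\psi(0)=0$.

As $\Sigma$ is closed in $\mathbb C^2$, the function $\psi$ tends to infinity at every finite boundary point of $U$. Extend $1/\psi$ by zero outside $U$, and apply Radó's theorem on $\mathbb C\setminus\{0\}$. This shows that $\psi$ extends meromorphically to $\mathbb C$. The extension is injective off its poles, hence injective, hence a Möbius transformation.

Finally, continuation by $\iota$ shows that $(s_+,\tilde s_+)$ lies on $\Sigma$, so $\psi(1)=1$. This proves Proposition 4.2. ∎

**Main result.** *Proof of Theorem 4.1.* Apply Proposition 2.2 to both pairs. If $m_*\ne\tilde m_*$, or if $\ell_{2j+1}\ne\tilde\ell_{2j+1}$ for some $j$, then $T_n-\tilde T_n$ is eventually non-zero with constant sign.

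Otherwise, (2) and real analyticity give $W=\tilde W$ on $(m_*,1)$. By Proposition 4.2, $M=\tilde M\circ\psi$ after a possible swap. If $\psi$ had a finite pole, then $\tilde M=M\circ\psi^{-1}$ would be meromorphic at infinity, and hence rational. So $\psi$ is affine. It fixes $0$ and $1$, so it is the identity, and the pairs are equivalent. ∎

### A.3 Analysis of the Counterexample

We prove Theorem 4.3. Assume that $\varepsilon\le1$ and set $r=\varepsilon/2$. Fix an even, smooth probability density $\varphi$ on $\mathbb R$ that is positive exactly on $(-r,r)$. Choose an integer $A\ge12$ with $3/(2A)\le\omega_0$, and put
$$D=30A,\qquad p=14(D+1).$$
The constants $c,C>0$ below depend only on $A$ and $\varphi$. We take $N_0$ large in terms of these constants, and set $N_k=N_{k-1}^{3/2}$. Let $h_k$ be the power of two in $(N_k^{-A}/2,\,N_k^{-A}]$. We write $\|\cdot\|$ for the total variation norm of a signed measure.

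**The lattices.** For $\xi$ uniform on $[0,1]$ and an integer $d\ne0$, the event $\operatorname{dist}(d\xi,h_{k-1}\mathbb Z)<h_{k-1}N_k^{-3}$ has probability $2N_k^{-3}$. Summing over $k\ge1$ and $1\le d\le N_k^2$ gives a total below one. Moreover, $h_{k-1}N_k^{-3}\ge N_kh_k/2>(p+2)h_k$. We can therefore fix an irrational $\xi$ such that
$$\operatorname{dist}(d\xi,h_{k-1}\mathbb Z)>(p+2)h_k\qquad\text{for }k\ge1,\ 0<|d|\le N_k^2.\tag{6}$$

The sets $\Gamma_k\triangleq\xi+h_k\mathbb Z$ are nested. Let $\beta_k$ be the randomized rounding of $\varphi$ to $\Gamma_k$:
$$\beta_k(\{x\})\triangleq\int\varphi(x-v)\,(1-|v|/h_k)_+\,dv,\qquad x\in\Gamma_k.$$
This is a mean-zero probability measure on $[-\varepsilon,\varepsilon]$. It gives mass at least $ch_k$ to every point of $\Gamma_k\cap[-3r/4,3r/4]$. Define
$$\nu\triangleq\sum_{k\ge0}a_k\beta_k,\qquad a_k=\frac1{N_k}\ \text{ for }k\ge1,\qquad a_0=1-\sum_{k\ge1}a_k\ge\frac12.$$

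**From measures to pairs.** By Jensen's inequality and the intermediate value theorem, some $s_0\in(0,1)$ satisfies
$$\int e^{-s_0x}\,d\nu=\int e^{(1-s_0)x}\,d\nu\triangleq Z.$$
Any probability measure $\rho$ with the same two integrals defines distributions $dQ=e^{-s_0x}d\rho/Z$ and $dP=e^x\,dQ$. They satisfy
$$1-T_n=Z^{-n}\Phi_n(\rho),\qquad\Phi_n(\rho)\triangleq(K*\rho^{*n})(0),\tag{7}$$
where $K(x)\triangleq\min\{e^{s_0x},e^{-(1-s_0)x}\}\le1$. Our goal is to find $\rho\ne\nu$ for which $E_n(\rho)\triangleq\Phi_n(\rho)-\Phi_n(\nu)$ vanishes for every $n$.

**Local perturbations.** For $h=h_k$, define
$$\Delta_k=\delta_0-\delta_h,\qquad\lambda_k=(\delta_0-e^{s_0h}\delta_h)*(\delta_0-e^{-(1-s_0)h}\delta_h),\qquad b_k=\lambda_k*\Delta_k^{*p}.$$
Every translate of $b_k$ integrates $1$, $x$, $e^{-s_0x}$, and $e^{(1-s_0)x}$ to zero.

Convolution with $\lambda_k$ annihilates both exponentials in $K$. Hence $K*\lambda_k$ vanishes outside $[0,2h]$. On that interval, direct evaluation gives $(K*\lambda_k)(x)=-(h-|x-h|)+O(h^2)$. So $w_k\triangleq K*b_k$ vanishes outside $[0,(p+2)h]$, and for $0\le\vartheta<1$,
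$$w_k(\vartheta h)=-\vartheta h+O(h^2),\qquad w_k((1+\vartheta)h)=((p+1)\vartheta-1)h+O(h^2).\tag{8}$$
At least one of these two values has absolute value at least $ch$.

Call $\sigma_k$ *admissible* if it is a finite linear combination of translates $\delta_x*b_k$ with $x\in\Gamma_k$, and $|\sigma_k|\le a_k\beta_k/2$. For admissible $\sigma_0,\dots,\sigma_k$, the measure $\rho_k\triangleq\nu+\sigma_0+\dots+\sigma_k$ is a probability measure between $\nu/2$ and $3\nu/2$. It has the same two exponential integrals as $\nu$.

**Lemma A.1 (Smoothing).** *For $j\ge k\ge0$, every $n\ge1$, and every probability measure $\rho\ge\nu/2$,*
$$\|\Delta_k^{*p}*\beta_j\|\le Ch_k^p,\qquad\|\Delta_k^{*p}*\rho^{*(n-1)}\|\le C(N_k/n)^{p/2}.$$

*Proof.* Rounding to $\Gamma_j$ commutes with translation by $h_k$ and does not increase the norm. The first quantity is therefore at most $h_k^p\int|\varphi^{(p)}|$.

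For the second, let $B=(\delta_0+\delta_{h_k})/2$, and let $\upsilon$ be uniform on $\Gamma_k\cap[-r/2,r/2]$. Then $\rho\ge(c/N_k)\,\upsilon*B$. So $\rho^{*i}$ is a mixture of probability measures that have $B^{*J}$ as a convolution factor, where $J\sim\mathsf{Bin}(i,c/N_k)$. We have
$$\|\Delta_k*B^{*J}\|=2^{1-J}\binom J{\lfloor J/2\rfloor}\le\frac2{\sqrt{J+1}},\qquad\mathbb E\frac1{J+1}\le\frac{N_k}{c(i+1)}.$$
Hence $\|\Delta_k*\rho^{*i}\|\le C\sqrt{N_k/(i+1)}$. Multiply $p$ such bounds, with $i=\lfloor(n-1)/p\rfloor$. ∎

**Lemma A.2 (A heavy atom).** *Let $k\ge1$, let $\sigma_0,\dots,\sigma_{k-1}$ be admissible, and put $\tau\triangleq\sum_{j<k}(a_j\beta_j+\sigma_j)$. For $1\le n\le N_k$, the measure $\tau^{*(n-1)}$ has an atom $z_n\in[-r/4,r/4]$ of mass $\pi_n\ge N_k^{-A}$.*

*Proof.* The measure $\tau$ lives on $\Gamma_{k-1}\cap[-\varepsilon,\varepsilon]$, has mean zero, and dominates $\beta_0/4$. Its mass is at least $1-2/N_k$. Normalizing it thus changes the relevant convolution powers by a bounded factor.

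Let $S_j$ be the walk with the normalized step law. The steps are bounded and their variance is bounded below. By the Berry–Esseen theorem, there are constants $C_0$ and $j_0$ such that $\Pr[|S_j|\le C_0]\ge c/\sqrt j$ for all $j\ge j_0$.

A step toward the origin of length between $r/8$ and $r/4$ has probability at least $c$. A bounded number of such steps takes any point of $[-C_0,C_0]$ into $[-r/4,r/4]$, and further such steps keep it there. Consequently, $\Pr[|S_j|\le r/4]\ge c/\sqrt{j+1}$ for all $j\ge0$.

For $j=n-1$, this mass sits on at most $CN_k^{2A/3}$ points of $j\xi+h_{k-1}\mathbb Z$. One of them has mass at least $cN_k^{-2A/3-1/2}\ge N_k^{-A}$. ∎

**The iteration.** We construct admissible $\sigma_k$ such that
$$|E_n(\rho_k)|\le\Big(1+\sum_{j=1}^kN_j^{-1}\Big)\max\{N_k,n\}^{-D}\qquad\text{for all }n\ge1.\tag{9}$$
We use the following identity, valid when $\rho$ and $\rho+\sigma$ are probability measures:
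$$\Phi_n(\rho+\sigma)-\Phi_n(\rho)=n\int_0^1\big(K*\sigma*(\rho+t\sigma)^{*(n-1)}\big)(0)\,dt.\tag{10}$$

To start, fix $x_0\in\Gamma_0\cap[r/2,2r/3]$ and let $\sigma_0=\theta\,\delta_{x_0}*b_0$. For small $|\theta|$, this is admissible. By (10) and Lemma A.1, $|E_n(\rho_0)|\le C|\theta|\,n\,(N_0/n)^{p/2}$. As $p/2-1\ge D$, the bound (9) holds at $k=0$ for all $\theta$ in some interval around zero.

Now suppose that (9) holds at $k-1$. Write $N=N_k$, $h=h_k$, and $\rho=\rho_{k-1}$, so that $|E_n(\rho)|\le2N^{-20A}$ for all $n$. Take $\tau$, $z_i$, and $\pi_i$ from Lemma A.2. By (8), for each $1\le i\le N$ there is $x_i\in\Gamma_k$ with $-z_i-x_i\in[0,2h)$ and $|w_k(-z_i-x_i)|\ge ch$. Define
$$\sigma=\sigma_k\triangleq\sum_{1\le i\le N}q_i\,\delta_{x_i}*b_k,\qquad q_i\triangleq-\frac{E_i(\rho)}{i\,\pi_i\,w_k(-z_i-x_i)}.$$
Then $|q_i|\le CN^{-18A}$, so
$$\sum_i|q_i|+\|\sigma\|\le CN^{1-18A}.\tag{11}$$
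The support of $\sigma$ lies in $\Gamma_k\cap[-r/3,r/3]$, where every atom of $a_k\beta_k$ has mass at least $cN^{-1-A}$. So $\sigma$ is admissible.

For $n\le N^{7/6}$, we split the new error into three terms:
$$E_n(\rho+\sigma)=\underbrace{E_n(\rho)+n\,(K*\sigma*\tau^{*(n-1)})(0)}_{\text{corrected error}}+\underbrace{n\,\big(K*\sigma*(\rho^{*(n-1)}-\tau^{*(n-1)})\big)(0)}_{\text{finer lattices}}+\underbrace{\mathcal R_n}_{\text{non-linearity}}.$$

**Corrected error.** The $i$-th summand of $\sigma$ contributes only through atoms $z$ of $\tau^{*(n-1)}$ with $w_k(-z-x_i)\neq0$. For such an atom,
$$|z-z_i|\le(p+2)h\qquad\text{and}\qquad z-z_i\in(n-i)\xi+h_{k-1}\mathbb Z.$$
By (6), this forces $i=n$. As $h_{k-1}>(p+2)h$, it then forces $z=z_n$. By the choice of $q_n$, the corrected error is zero for $n\le N$. For $N<n\le N^{7/6}$, it equals $E_n(\rho)$.

**Finer lattices.** The difference $\rho^{*(n-1)}-\tau^{*(n-1)}$ is the convolution of $\rho-\tau=\sum_{j\ge k}a_j\beta_j$ with a positive measure of mass at most $n$. By (11) and the first bound of Lemma A.1, this term has absolute value at most $Cn^2h^p\le CN^{3-Ap}$.

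**Non-linearity.** As $\|(\rho+t\sigma)^{*(n-1)}-\rho^{*(n-1)}\|\le n\|\sigma\|$, equations (10) and (11) give $|\mathcal R_n|\le n^2\|\sigma\|^2\le CN^{5-36A}$.

Since $A\ge12$, the last two terms together are at most $N^{-1-35A}$. For $n\le N^{7/6}$, this is at most $N^{-1}\max\{N,n\}^{-D}$. So (9) holds in this range.

**Large batches.** For $n>N^{7/6}$, we have $N/n<n^{-1/7}$. Equations (10) and (11) and the second bound of Lemma A.1 give
$$|E_n(\rho+\sigma)-E_n(\rho)|\le CN^{1-18A}\,n^{1-p/14}\le N^{-1}n^{-D}.$$
This completes the induction.

**Main result.** By admissibility, $\rho_k$ converges in norm to a probability measure $\rho^\theta$ between $\nu/2$ and $3\nu/2$, with the same two exponential integrals as $\nu$. For each fixed $n$, (9) gives $E_n(\rho^\theta)=0$. By (7), the resulting pairs all have the same IPM sequence. They live on the atoms of $\nu$ and satisfy $X(x)=x\in[-\varepsilon,\varepsilon]$.

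The perturbations with $k\ge1$ do not charge $x_0$, so $\rho^\theta(\{x_0\})=\nu(\{x_0\})+\theta$. Different values of $\theta$ therefore give different laws of $X$. Swapping a pair moves the law of $X$ from $\xi+\mathbb Q$ to the disjoint set $-\xi+\mathbb Q$. Hence no two of the pairs are equivalent.

It remains to bound $\omega$. The function $\chi$ is the modulus of the characteristic function of the probability measure proportional to $e^{(1/2-s_0)x}\rho^\theta$. That measure dominates $c\nu$, so
$$1-\chi(t)\ge c\,a_k\,(1-|\hat\beta_k(t)|)\qquad\text{for every }k.$$
Rounding moves each point by at most $h_k$, so $|\hat\beta_k(t)|\le|\hat\varphi(t)|+|t|h_k$. For large $t$, take the least $k$ with $t\le1/(4h_k)$. Then $|\hat\beta_k(t)|\le\frac12$, and minimality gives $4t>1/h_{k-1}\ge N_k^{2A/3}$. It follows that $1-\chi(t)\ge c\,t^{-3/(2A)}$, so $\omega\le3/(2A)\le\omega_0$. ∎

### A.4 Proofs for Section 5

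*Proof of Corollary 5.1.* Suppose that the claim fails, and take counterexamples with $N\to\infty$ and $\eta\to0$. Along a subsequence, both laws of $X$ converge weakly on $[-B,B]$. Each limit has a density bounded by $C$ and integrates $e^x$ to one, so it defines a regular pair. Every $T_n$ is weakly continuous in the law of $X$ on $[-B,B]$. The two limits thus have the same IPM sequence, and they are equivalent by Theorem 4.1.

The hockeystick divergences $\mathsf E_\gamma=\mathbb E_Q(e^X-\gamma)_+$ are $1$-Lipschitz in $\gamma$ and vanish for $\gamma\ge e^B$. So they converge uniformly in $\gamma\ge0$. By Proposition 2.6 of Kulynych and Asoodeh (2026), $g(\alpha)=\inf_{\gamma\ge0}[\mathsf E_\gamma+\gamma\alpha]$. Hence the IPBs converge uniformly, and the same argument applies to their adjoints. This contradicts the assumed separation by more than $\varepsilon$. ∎
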